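\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sgn}{\operatorname{sgn}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\title{Maximizing Margins of Two-Layer ReLU Networks\\ Is Hard at Every Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient methods can maximize the margin of a linear classifier at a polynomial rate, and it has been suggested that a well-chosen loss could do the same for ReLU networks. We show that for two-layer networks no loss, optimizer or width achieves this in the worst case, unless $\mathsf{NP}=\mathsf{RP}$. Given $n$ examples in dimension $n^{\varepsilon}$ that some two-layer network separates with normalized margin $n^{-\varepsilon}$, no polynomial-time algorithm can find one with margin $10/\sqrt n$. This raises the known NP-hardness factor at unrestricted width from about $1.006$ to $n^{1/2-\varepsilon}$. The exponent $1/2$ is optimal on such data, since gradient descent on the hinge loss over frozen random features attains it. The same reduction shows that learning noiseless two-layer networks under the hinge, logistic or square loss is NP-hard, even when the learner may output two-layer networks of any polynomial width and norm.
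\end{abstract}

\section{Introduction}
The normalized margin of a two-layer ReLU network $f(x)=\sum_j a_j\sigma(\ip{w_j}{x}+b_j)$ on $n$ labeled examples is
\begin{align}\label{eq:margin}
\gamma(f)=\frac{\min_i y_if(x_i)}{\sum_j|a_j|\,\norm{(w_j,b_j)}}.
\end{align}
Its supremum $\gamma^*$ over all widths is the value of a convex problem, and a network with margin $\gamma$ has test error $\widetilde O(1/(\gamma\sqrt n))$ however wide it is \citep{neyshabur,wei}. We ask how much of $\gamma^*$ an efficient training procedure can guarantee. The answer is a margin of about $1/\sqrt n$, the scale at which this error bound becomes vacuous. On low-dimensional data with a large margin, that scale can be reached without training the first layer. Exceeding it is NP-hard under randomized reductions.

For linear classifiers the picture is much better. Gradient descent on the logistic loss closes the margin gap at rate $O(1/\log t)$ \citep{soudry}, and polynomial rates are available from other methods \citep{ji,karmarkar}. \citet{lizama} proposed to obtain an $O(1/t)$ rate from the loss alone, by letting the threshold of the hinge loss grow, and suggested on the basis of experiments that the speed-up extends to ReLU networks. For homogeneous networks, gradient flow approaches stationary points of the margin problem \citep{lyu}, which need not be optimal \citep{vardi}. At infinite width, and under convergence assumptions, two-layer networks reach the global optimum \citep{chizat}. \citet{bach} left open whether the underlying convex problem admits a tractable relaxation good enough for learning.

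Most NP-hardness results for training limit the number of units \citep{blum,khot,goel} or require the output gate to be an AND or an OR \citep{alekhnovich}, so they do not cover overparameterized networks. At unrestricted width, the best factor we know of is $\sqrt{84/83}\approx1.006$, proved by \citet{wang} for training with weight decay. On random data an $O(\sqrt{\log n})$ approximation exists \citep{kim}. Much stronger hardness, including polynomial factors for the margin, follows from cryptographic or average-case assumptions through the hardness of improper learning \citep{klivans,daniely}. That route meets known obstacles if one wants to assume only that $\mathsf{NP}$ is hard \citep{applebaum}.

We obtain the optimal exponent from $\mathsf{NP}\ne\mathsf{RP}$ alone, by a direct reduction from 3-SAT. The paper has three further sections.

\textbf{Section \ref{sec:hard}} turns a formula into a distribution over examples. A satisfiable formula gives an inverse polynomial margin, and an unsatisfiable one leaves every neuron with exponentially small correlation with the labels. The hardness results follow by sampling.

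\textbf{Section \ref{sec:upper}} gives the matching guarantee for gradient descent on the hinge loss.

\textbf{Section \ref{sec:discussion}} describes the limits of these results and the questions they leave.

\subsection{Notation and Definitions}
A data set is a list $(x_i,y_i)_{i=1}^n$ with $x_i\in\mathbb R^d$, $\norm{x_i}\le1$ and $y_i\in\{-1,+1\}$. Vector norms are Euclidean, and $\sigma(s)=\max\{s,0\}$.

\begin{definition}
A \emph{network} of width $m$ is an expression $f(x)=\sum_{j=1}^m a_j\sigma(\ip{w_j}{x}+b_j)$. Its \emph{norm} is $\norm f=\sum_j|a_j|\norm{(w_j,b_j)}$ and its \emph{margin} $\gamma(f)$ is given by \eqref{eq:margin}. We write $\gamma^*$ for the supremum of $\gamma(f)$ over networks of all widths.
\end{definition}
Rescaling the units leaves the function unchanged, and $\norm f$ is the least value of half the squared parameter norm over such rescalings. Thus $\gamma^*$ is, up to a factor of two, the maximum margin studied in work on implicit bias. A network is $\norm f$-Lipschitz and satisfies $|f(x)|\le\sqrt2\norm f$ on the unit ball.

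\begin{definition}
Let $Q_d=\{\pm1/\sqrt d\}^d$. A \emph{parity} is a function $\chi_J(x)=\prod_{i\in J}\sgn(x_i)$ on $Q_d$, and it is \emph{even} if $|J|$ is even. A \emph{halfspace} is a function $h(x)=\one[\ip wx+b>0]$. A \emph{vote} of size $m$ is a sum of $m$ functions $2h-1$ with $h$ a halfspace. It \emph{fits} a data set if its product with every label is positive.
\end{definition}

A \emph{formula of size $N$} is a nonempty 3-CNF with at most $N$ variables and at most $N$ clauses, each on three distinct variables. We always take $N$ sufficiently large. The \emph{weight} $|e|$ of $e\in\F_2^M$ is the size of its support, and $0^0=1$. Algorithms may be randomized, read and write rational numbers, and must succeed with probability at least $2/3$ on all sufficiently large instances.

\section{Hardness of Margin Maximization (Two-Layer Networks)}\label{sec:hard}
This section states the steps of the reduction and explains how they fit together. Full proofs are in Appendix \ref{app:A}. We use two worst-case assumptions.

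\begin{assumption}\label{as:np}
$\mathsf{NP}\ne\mathsf{RP}$. Equivalently, no randomized polynomial-time algorithm decides 3-SAT.
\end{assumption}
\begin{assumption}\label{as:sub}
For some $a\in(0,1)$, no randomized algorithm decides formulas of size $N$ in time $\exp(O(N^a))$.
\end{assumption}
Assumption \ref{as:sub} is a weak form of the exponential time hypothesis. It is needed only for the last sentence of Theorem \ref{thm:main}.

\subsection{Linear Systems With Disjoint Solutions}
We first turn a formula into a linear system over $\F_2$. An assignment is encoded by the graph of a low-degree polynomial. The system allows several values above each point, and requires their power sums to be low-degree polynomials too. This encoding, and the method of decoding it into algebraic functions, come from the proof of polynomial-factor hardness for the closest vector and nearest codeword problems by \citet{openai}. We prove in full the version that we need.

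\begin{lemma}[Power Sums]\label{lem:power}
Let $2\le N\le K$ and $T=2K^3$, and let $\F$ be a finite field with $q\ge10K^6$ elements. Let $\mu_0,\dots,\mu_T\in\F[X]$ satisfy $\deg\mu_j\le Nj$. Suppose that for at least $q/2$ points $p\in\F$ there is a set $S_p\subseteq\F$ with $|S_p|\le K$ and
\[
\mu_j(p)=\sum_{w\in S_p}w^j\qquad(0\le j\le T).
\]
Then there is a set $A$ of at most $K$ elements of the algebraic closure of $\F(X)$, all integral over $\F[X]$, such that $\mu_j=\sum_{\alpha\in A}\alpha^j$ for $0\le j\le T$.
\end{lemma}

A single sparse solution would give a predictor that is right on most examples. A margin requires being right on all of them. We therefore mask the encoding polynomial, so that one satisfying assignment yields many solutions, no two of which overlap. Randomized witnesses play a similar role in the work of \citet{feige} on the chromatic number.

\begin{lemma}[Disjoint Solutions]\label{lem:disjoint}
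From a formula of size $N$ one can compute in polynomial time integers $q>N^2$ and $M$ with $q^2\le M\le N^{38}/8$, and a consistent affine system in $M$ unknowns over $\F_2$, with the following properties.
\begin{enumerate}
\item If the formula is satisfiable, the system has $q$ solutions with pairwise disjoint supports.
\item Otherwise every solution has weight greater than $N^2M/q$.
\end{enumerate}
\end{lemma}

\subsection{Passing From Parities to Neurons}
Each solution of the system will correspond to a parity. Parities are cheap for a network.

\begin{lemma}\label{lem:parity}
For $d\ge3$, every parity on $Q_d$ is computed by a network of width at most $d+1$ and norm at most $3d^2$. Every even parity equals a vote of size at most $d+1$.
\end{lemma}

In the other direction we must rule out neurons with arbitrary real weights. Splitting each input bit into two random shares ensures that no neuron does much better than the best parity. This is the discrepancy method for threshold gates \citep{hajnal,nisan}.

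\begin{lemma}[Splitting]\label{lem:split}
Let $(\xi,y)$ be a random element of $\F_2^D\times\{\pm1\}$ with $|\E[y(-1)^{\ip s\xi}]|\le\lambda$ for all $s\in\F_2^D$. Let $u\in\F_2^D$ be uniform and independent of $(\xi,y)$, put $d=2D$, and let
\[
x=\frac1{\sqrt d}\big((-1)^{u},(-1)^{u+\xi}\big)\in Q_d ,
\]
with signs taken coordinatewise. Then every halfspace $h$ and every network $f$ satisfy
\[
|\E[yh(x)]|\le(D+1)\lambda,\qquad |\E[yf(x)]|\le\sqrt2(D+1)\lambda\norm f .
\]
\end{lemma}

\subsection{Main Result}
To draw an example, we add up about $q/N$ random coordinates of a general solution of the system. The sum is an affine function of the free parameters. Its linear part becomes the input and its constant term becomes the label. This amplification step follows \citet{hastad}. So few coordinates can meet only a small fraction of $q$ disjoint supports. On the other hand, they meet a support of weight $N^2M/q$ about $N$ times, which makes the sum almost unbiased.

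\begin{theorem}[Exponential Gap]\label{thm:gap}
From a formula of size $N$ one can compute in polynomial time a dimension $d$ with $N\le d\le N^{38}$, and a polynomial-time sampler for a distribution on $Q_d\times\{\pm1\}$, with the following properties.
\begin{enumerate}
\item If the formula is satisfiable, there is a list of $q\le\sqrt d$ even parities such that each example in the support is misclassified by at most $2q/N$ of them. Their average is a network of width at most $d^2$ with margin at least $1/(4d^2)$ on the whole support.
\item Otherwise $|\E[yf(x)]|\le e^{-N/2}\norm f$ for every network $f$, and $|\E[yh(x)]|\le e^{-N/2}$ for every halfspace $h$.
\end{enumerate}
\end{theorem}

The dimension does not depend on the number of examples drawn. We may therefore take $n$ far larger than $d$, and in the unsatisfiable case only sampling noise is left to fit.

\begin{theorem}[Hardness of Margin Maximization]\label{thm:main}
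Fix $\varepsilon\in(0,1/2)$. Under Assumption \ref{as:np}, no polynomial-time algorithm outputs a network, of any width, with
\begin{align}
\gamma(f)\ge\frac{10}{\sqrt n}
\end{align}
on every data set with $d\le n^\varepsilon$ and $\gamma^*\ge n^{-\varepsilon}$. Nor can the number $\gamma^*$ be approximated on general data sets within a factor $n^{1/2-\varepsilon}$ in polynomial time. Under Assumption \ref{as:sub}, the first conclusion holds even for data sets with $d\le(\ln n)^A$ and $\gamma^*\ge(\ln n)^{-A}$, where $A=77/a$.
\end{theorem}

The theorem places no restriction on the loss, the optimizer, the initialization or the size of the weights. The margin $\gamma^*$ of the hard instances has to tend to zero, since networks with constant margin can be learned in polynomial time \citep{zhang}.

\subsection{Consequences for Training and Learning}
\begin{corollary}\label{cor}
Fix $k\ge1$ and $\varepsilon\in(0,1/4)$. Under Assumption \ref{as:np}, none of the following exists.
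\begin{enumerate}
\item A training method whose $t$-th iterate is a network $f_t$, computable in time polynomial in $t$ and the input length, with $\gamma^*-\gamma(f_t)\le(nd)^k/t^{1/k}$ whenever $\gamma^*>0$.
\item A polynomial-time algorithm that, given a data set and $\lambda>0$, approximates within a factor $n^{1/2-\varepsilon}$ the optimal value of hinge loss training with weight decay,
\[
\inf_f\ \frac1n\sum_{i=1}^n\max\{1-y_if(x_i),0\}+\lambda\norm f .
\]
\item A polynomial-time algorithm that fits a data set with a vote of size at most $n^{1/2-\varepsilon}$ whenever a vote of size at most $n^\varepsilon$ fits it.
\end{enumerate}
\end{corollary}

Theorem \ref{thm:gap} also applies when the labels are the exact outputs of a small network.

\begin{theorem}[Hardness of Overparameterized Learning]\label{thm:learn}
Fix $k\ge1$. Under Assumption \ref{as:np}, no algorithm running in time polynomial in $d$ has the following property. For every distribution on $Q_d$ and every network $f:Q_d\to\{\pm1\}$ of width at most $d^2$ and norm at most $d^3$, given independent examples $(x,f(x))$, it outputs a network $g$ with
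\[
\norm g\le d^k\qquad\text{and}\qquad\E[f(x)g(x)]\ge d^{-k}.
\]
\end{theorem}

A convex loss $\ell$ with $\ell'(0)<0$ satisfies $\E\,\ell(fg)\ge\ell(0)-|\ell'(0)|\,\E[fg]$. So under the hinge, logistic or square loss, an efficient learner that outputs two-layer networks of polynomial norm cannot guarantee an inverse polynomial improvement over the zero predictor.

\section{Hinge Loss for Random Features}\label{sec:upper}
We now show that the exponent $1/2$ in Theorem \ref{thm:main} is attained. Put $B=2\sqrt{\ln(4n)}$. Draw $w_j\sim\mathcal N(0,I_d)$ and $b_j\sim\mathrm{Unif}[-2B,2B]$ independently for $j\le m$, and freeze them. Define
\begin{align}
f_u(x)=\frac1{\sqrt m}\sum_{j=1}^mu_j\,\sigma(\ip{w_j}{x}+b_j),
\end{align}
and let $z_i\in\mathbb R^m$ be the vector with $y_if_u(x_i)=\ip u{z_i}$. From $u_0=0$, run gradient descent on the hinge loss,
\begin{align}\label{eq:gd}
u_{t+1}=u_t+\eta\sum_{i:\ \ip{u_t}{z_i}<1}z_i,\qquad \eta=\frac1{n\max_i\norm{z_i}^2}.
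\end{align}

\begin{theorem}[Matching Margin]\label{thm:upper}
There is an absolute constant $c>0$ such that the following holds whenever $\gamma^*\ge\gamma>0$. For a width $m$ polynomial in $n$ and $1/\gamma$, with probability at least $4/5$ the iteration \eqref{eq:gd} stops after a number of steps polynomial in $n$ and $1/\gamma$, at a network with
\[
\gamma(f_u)\ge\frac{c\,\gamma^2}{\sqrt{nd}\,\ln^2(4n)}.
\]
\end{theorem}

The proof, in Appendix \ref{app:B}, uses standard tools: random Fourier features \citep{rahimi}, their expansion into ridge functions \citep{barron}, and the perceptron argument \citep{novikoff}. \citet{bubeck} earlier identified total weight $\sqrt n$ as the scale of memorization for well-dispersed data.

For $d\le n^\varepsilon$ and $\gamma^*\ge n^{-\varepsilon}$, Theorem \ref{thm:upper} gives margin $n^{-1/2-3\varepsilon}$ for large $n$, while $10n^{-1/2}$ is out of reach. When $d$ and $1/\gamma^*$ are polylogarithmic, the two theorems agree up to polylogarithmic factors. In the worst case over such data, no efficient way of training the first layer gains more than these factors over leaving it random.

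\section{Discussion}\label{sec:discussion}
Polynomial rates of convergence to the maximum margin do not extend from linear classifiers to two-layer ReLU networks, and overparameterization does not restore them. Any efficient guarantee above the scale $1/\sqrt n$ must use more about the data than the existence of a large-margin network. Our instances are artificial, so this is compatible with good performance on natural data. Several questions remain.

\medskip\noindent\textbf{Depth.} Lemma \ref{lem:split} uses the fact that the output is a linear combination of neurons. We prove nothing about learners that output deeper networks. An analogue of Theorem \ref{thm:gap} for them appears to require new lower bounds for threshold circuits.

\medskip\noindent\textbf{Classification Error.} Theorem \ref{thm:learn} covers convex losses. It does not exclude a learner whose output has the right sign on most inputs and takes very large values of the wrong sign on the rest.

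\medskip\noindent\textbf{Other Regimes.} Our bounds match when $d$ and $1/\gamma^*$ are small compared with $n$. We do not know the best approximation factor when $d$ is comparable to $n$ or when $\gamma^*$ is very small. We have not tried to optimize the exponent $38$.

\newpage
\appendix
\section{Proofs Deferred from Section \ref{sec:hard}}\label{app:A}
An element is \emph{integral} over $\F[X]$ if it is a root of a monic polynomial with coefficients in $\F[X]$. We use two standard facts: the integral elements form a ring, and a rational function is integral only if it is a polynomial.

\begin{proof}[Proof of Lemma \ref{lem:power}]
Let $P'$ be the set of points in the hypothesis, and let $k=\max_{p\in P'}|S_p|$. If $k=0$, each $\mu_j$ has at least $q/2>NT$ roots and is zero, so $A=\emptyset$ works. Assume $k\ge1$.

\emph{Constructing $A$.} Let $H=\det(\mu_{i+j})_{0\le i,j<k}$, a polynomial of degree at most $Nk(k-1)\le K^3$. At $p\in P'$ the matrix equals $VV^\top$, where $V=(w^i)_{0\le i<k,\,w\in S_p}$ is a Vandermonde matrix. Hence $H(p)\ne0$ exactly when $|S_p|=k$. In particular $H\ne0$, and $P''=\{p\in P':H(p)\ne0\}$ has at least $q/2-K^3>4K^6$ elements.

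Let $g_0,\dots,g_{k-1}\in\F(X)$ be the unique solution of
\begin{align}\label{eq:hankel}
\mu_{k+j}+\sum_{i<k}g_i\mu_{i+j}=0\qquad(0\le j<k),
\end{align}
and put $G(Y)=Y^k+\sum_{i<k}g_iY^i$. By Cramer's rule each $Hg_i$ is a polynomial of degree at most $Nk^2\le K^3$. For $p\in P''$, the coefficients of $\prod_{w\in S_p}(Y-w)$ solve \eqref{eq:hankel} at $X=p$, and that system is nonsingular. So $G$ specializes at $p$ to $\prod_{w\in S_p}(Y-w)$.

Let $\alpha_1,\dots,\alpha_k$ be the roots of $G$ with multiplicity, and let $\pi_j=\sum_a\alpha_a^j$. By Newton's identities, $\pi_j$ is a universal integer polynomial of total degree at most $j$ in the $g_i$. Thus $\pi_j(p)=\mu_j(p)$ for $p\in P''$ and $j\le T$. Moreover $H^j(\pi_j-\mu_j)$ is a polynomial of degree at most $(K^3+N)T\le4K^6$. It vanishes on $P''$, so $\pi_j=\mu_j$ for all $j\le T$. It follows that $H=\prod_{a<b}(\alpha_a-\alpha_b)^2$, so the roots are distinct. Let $A$ be the set of roots.

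\emph{Integrality.} Put $s=K^3+1$ and fix $c\in\F$. Consider the $k\times k$ matrix with entries
\[
\sum_{\alpha\in A}(c-\alpha)^s\alpha^{i+j}\qquad(0\le i,j<k).
\]
Factoring out two Vandermonde matrices shows that its determinant is $G(c)^sH$. Since $s+2k-2\le T$, each entry is an $\F$-linear combination of $\mu_0,\dots,\mu_T$. Hence $G(c)^sH\in\F[X]$, and the $s$-th power of the reduced denominator of $G(c)$ divides $H$. As $\deg H<s$, that denominator is constant. So $G(c)\in\F[X]$ for every $c\in\F$. Interpolating at $k+1$ values of $c$ gives $G\in\F[X][Y]$. Since $G$ is monic, its roots are integral.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:disjoint}]
Put $K=32N^3$ and $T=2K^3$. Let $q$ be the power of two in $[10K^6,20K^6)$, and let $\F$ be the field with $q$ elements. Fix distinct $h_1,\dots,h_N\in\F$, where $h_i$ stands for the $i$-th variable, and let $P=\F\setminus\{h_1,\dots,h_N\}$.

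A \emph{type} $\tau$ is either $0$ or a pair $(C,\beta)$, where $C$ is a clause and $\beta$ is one of the seven assignments to its three variables that satisfy it. Put $Z_0=1$ and $B_0=0$. For $\tau=(C,\beta)$, put $Z_\tau=\prod_{i\in C}(X-h_i)$, and let $B_\tau$ be the polynomial of degree at most two with $B_\tau(h_i)=\beta_i$ for $i\in C$.

There is one unknown $e_{\tau,p,w}\in\F_2$ for each type $\tau$, each $p\in P$ and each $w\in\F$. Their number satisfies $q^2\le M\le8Nq^2=O(N^{37})$. Write $S_{\tau,p}=\{w:e_{\tau,p,w}=1\}$. The system consists of the following conditions.
\begin{enumerate}
\item[(a)] For every $p\in P$, $\sum_we_{0,p,w}=1$.
\item[(b)] For every clause $C$ and all $p,w$, $e_{0,p,w}=\sum_\beta e_{(C,\beta),p,w}$.
\item[(c)] For every type $\tau$ and $0\le j\le T$, the function
\[
p\longmapsto\sum_{w\in S_{\tau,p}}\left(\frac{w-B_\tau(p)}{Z_\tau(p)}\right)^j
\]
agrees on $P$ with a polynomial $\mu_{\tau,j}$ of degree at most $Nj$.
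\end{enumerate}
The function in (c) depends $\F_2$-linearly on $e$ and is required to lie in an explicit linear subspace of $\F^P$. So all the conditions are affine over $\F_2$, and they can be written down in polynomial time.

\emph{Satisfiable formulas.} Fix a satisfying assignment, and let $R$ be the polynomial of degree less than $N$ whose value at $h_i$ is its $i$-th bit. For $\rho\in\F$ define
\[
R_\rho=R+\rho\prod_{i=1}^N(X-h_i).
\]
Call $\tau$ \emph{active} if $\tau=0$, or if $\tau=(C,\beta)$ and $\beta$ agrees with the assignment. Define $e^\rho$ by $S_{\tau,p}=\{R_\rho(p)\}$ for active $\tau$, and $S_{\tau,p}=\emptyset$ otherwise. Conditions (a) and (b) hold because each clause has exactly one active type. Condition (c) holds because $(R_\rho-B_\tau)/Z_\tau$ is a polynomial of degree at most $N$ for active $\tau$. For each $p\in P$ the map $\rho\mapsto R_\rho(p)$ is injective, so these $q$ solutions have disjoint supports.

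\emph{Unsatisfiable formulas.} Suppose a solution has weight at most $N^2M/q\le qK/4$. We construct a satisfying assignment. For each type $\tau$, at least $|P|-q/4\ge q/2$ points $p\in P$ have $|S_{\tau,p}|\le K$. Apply Lemma \ref{lem:power} to the sets $(S_{\tau,p}-B_\tau(p))/Z_\tau(p)$. It gives a set $A'_\tau$ of at most $K$ integral elements with power sums $\mu_{\tau,j}$. We take all these sets in one algebraic closure of $\F(X)$.

Let $A_\tau=B_\tau+Z_\tau A'_\tau$. For $j\le T$, its $j$-th power sum is
\[
\nu_{\tau,j}=\sum_{i=0}^j\binom jiB_\tau^{j-i}Z_\tau^i\mu_{\tau,i}.
\]
This is a polynomial of degree at most $(N+3)T<|P|$. By (c), its value at every $p\in P$ is $\sum_{w\in S_{\tau,p}}w^j$. So (b) gives the polynomial identities $\nu_{0,j}=\sum_\beta\nu_{(C,\beta),j}$ for every clause $C$.

The characteristic is two. Hence the symmetric difference of $A_0$ and the seven sets $A_{(C,\beta)}$ has vanishing power sums for $0\le j\le T$. It has at most $8K\le T$ elements, so it is empty by the invertibility of Vandermonde matrices. Therefore
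\[
A_0\subseteq\bigcup_\beta A_{(C,\beta)}\qquad\text{for every clause }C.
\]
By (a), $\nu_{0,0}=1$, so there is some $\alpha\in A_0$. For each clause $C$, choose $\tau=(C,\beta^C)$ and $\alpha'\in A'_\tau$ with $\alpha=B_\tau+Z_\tau\alpha'$. For $i\in C$, the element
\[
\frac{\alpha-\beta^C_i}{X-h_i}=\frac{B_\tau-\beta_i^C}{X-h_i}+\frac{Z_\tau}{X-h_i}\,\alpha'
\]
is integral, since both fractions on the right are polynomials. If two clauses gave different values to variable $i$, subtraction would show that $1/(X-h_i)$ is integral, which is false. So the assignments $\beta^C$ are consistent, and together they satisfy the formula.

Finally, if Gaussian elimination finds the system inconsistent, then the formula is unsatisfiable. In that case we output instead the system $e=(1,\dots,1)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:parity}]
Let $s=|J|$. The number of negative coordinates of $x\in Q_d$ in $J$ is the affine function $\nu=(s-\sqrt d\sum_{i\in J}x_i)/2$. For $\nu\in\{0,\dots,s\}$,
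\[
(-1)^\nu=\sigma(1)-2\sigma(\nu)-4\sum_{j=1}^{s-1}(-1)^j\sigma(\nu-j).
\]
Each $\nu-j$ has a weight vector of norm at most $d/2$ and a bias of absolute value at most $d/2$. So the network has norm at most $1+4d\cdot d/\sqrt2\le3d^2$. For even $s$ we also have $(-1)^\nu=1+\sum_{j=1}^s(-1)^j\sgn(\nu-j+\tfrac12)$, which is a vote of size $s+1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:split}]
Write $v=u+\xi$. For real functions $U,V$ on $\F_2^D$, Fourier expansion, Cauchy--Schwarz and Parseval's identity give
\begin{align}\label{eq:rect}
|\E[yU(u)V(v)]|=\Big|\sum_s\widehat U(s)\widehat V(s)\,\E[y(-1)^{\ip s\xi}]\Big|\le\lambda\sqrt{\E U(u)^2\;\E V(v)^2},
\end{align}
where we used that $u$ and $v$ are both uniform.

A halfspace has the form $h(x)=\one[a(u)>b(v)]$ for real functions $a,b$. Together these take at most $2^{D+1}$ values. Replacing values by their ranks, we may assume that they are $(D+1)$-bit integers. Then
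\[
h(x)=\sum_{l=0}^{D}\ \sum_{\pi\in\{0,1\}^l}\one[a(u)\text{ begins with }\pi1]\;\one[b(v)\text{ begins with }\pi0].
\]
For fixed $l$, the events about $u$ are disjoint, and so are those about $v$. By \eqref{eq:rect} and Cauchy--Schwarz, each $l$ contributes at most $\lambda$ to $|\E[yh(x)]|$. This proves the first bound. If $\norm{(w,b)}=1$, then
\[
\sigma(\ip wx+b)=\int_0^{\sqrt2}\one[\ip wx+b>\theta]\,d\theta ,
\]
and the second bound follows by homogeneity and linearity.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gap}]
Take the system of Lemma \ref{lem:disjoint}. Let $d$ be the least power of four with $d\ge2M$, and let $D=d/2$. Then $N\le q^2\le d\le N^{38}$, and the points of $Q_d$ are rational. By Gaussian elimination, write the solution set as $\{e_0+Gs:s\in\F_2^D\}$, where $G$ is an $M\times D$ matrix, padded with zero columns as needed.

Put $t=\lceil q/N\rceil\le2q/N$. Let $r\in\F_2^M$ be the sum of $t$ independent vectors, each of which is zero with probability $1/2$ and a uniform standard basis vector otherwise. Set
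\[
\xi=G^\top r,\qquad y=(-1)^{\ip{e_0}r},
\]
and form $x$ as in Lemma \ref{lem:split}. For $s\in\F_2^D$, let $\chi^s$ be the even parity that uses the support of $s$ in both halves of $x$. Then $\chi^s(x)=(-1)^{\ip s\xi}$, so
\begin{align}\label{eq:key}
y\,\chi^s(x)=(-1)^{\ip{e_0+Gs}{r}}.
\end{align}

Suppose the formula is satisfiable, and choose one $s$ for each of the $q$ disjoint solutions. Since $|r|\le t$, the support of $r$ meets at most $t$ of these solutions. By \eqref{eq:key}, all the other parities are correct. By Lemma \ref{lem:parity}, the average $f$ of the $q$ parities has width at most $q(d+1)\le d^2$ and norm at most $3d^2$. It satisfies $yf(x)\ge1-4/N\ge3/4$, so its margin is at least $1/(4d^2)$.

Suppose the formula is unsatisfiable. For every $s$, \eqref{eq:key} gives
\[
0\le\E[y\chi^s(x)]=\left(1-\frac{|e_0+Gs|}{M}\right)^t\le e^{-tN^2/q}\le e^{-N}.
\]
Now apply Lemma \ref{lem:split}, and note that $\sqrt2(D+1)e^{-N}\le e^{-N/2}$.
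\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Draw $n\le e^N$ independent examples from the distribution of Theorem \ref{thm:gap}. If the formula is satisfiable, then always $\gamma^*\ge1/(4d^2)$.

Suppose it is unsatisfiable, and let
\[
W=\sup_{\norm{(w,b)}\le1}\Big|\frac1n\sum_iy_i\sigma(\ip w{x_i}+b)-\E[y\sigma(\ip wx+b)]\Big|.
\]
Let $\epsilon_i$ be independent uniform signs. Symmetrization costs a factor of two. The contraction inequality \citep[Theorem 4.12]{ledoux} removes the $1$-Lipschitz maps $y_i\sigma$, which vanish at zero, at the cost of another factor of two. Hence
\[
\E W\le\frac4n\,\E\Big\lVert\sum_i\epsilon_i(x_i,1)\Big\rVert\le\frac{4\sqrt2}{\sqrt n}.
\]
Changing one example changes $W$ by at most $2\sqrt2/n$. By McDiarmid's inequality, $W\le(4\sqrt2+3)/\sqrt n$ except with probability $e^{-9/4}<1/9$. Since $e^{-N/2}\le1/\sqrt n$, with probability at least $8/9$ we have
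\begin{align}\label{eq:no}
\frac1n\sum_iy_if(x_i)\le\frac{9.7}{\sqrt n}\,\norm f\qquad\text{for every network }f.
\end{align}
In particular $\gamma^*\le9.7/\sqrt n$.

Take $n=\lceil(4d^2)^{1/\varepsilon}\rceil$, which is polynomial in $N$. Then $d\le n^\varepsilon$, and satisfiable formulas give $\gamma^*\ge n^{-\varepsilon}$. Run the supposed algorithm for its time bound, compute the margin of its output to accuracy $0.1/\sqrt n$, and accept if the result exceeds $9.85/\sqrt n$. This accepts satisfiable formulas with probability at least $2/3$ and unsatisfiable ones with probability at most $1/9$, contradicting Assumption \ref{as:np}.

With $\varepsilon/2$ in place of $\varepsilon$, the bounds on $\gamma^*$ in the two cases differ by a factor of at least $n^{1/2-\varepsilon/2}/10>n^{1/2-\varepsilon}$. This gives the claim about approximation.

For the last claim take $n=\lceil\exp(N^a)\rceil\le e^N$. Then $4d^2\le N^{77}\le(\ln n)^{77/a}$, and the same test runs in time $\exp(O(N^a))$, contradicting Assumption \ref{as:sub}.
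\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
(1) After polynomially many steps the gap would be at most $1/n$. If $\gamma^*\ge n^{-\varepsilon}$, the iterate would then have margin at least $10/\sqrt n$, contradicting Theorem \ref{thm:main}.

For the other two parts, use the data sets of the previous proof with $n$ the least perfect square that is at least $(4d^2)^{2/\varepsilon}$.

(2) Put $\lambda=10/\sqrt n$. For a satisfiable formula, a network of norm at most $4d^2$ has zero hinge loss, so the optimal value is at most $10n^{\varepsilon/2-1/2}$. Under \eqref{eq:no}, the inequality $\max\{1-s,0\}\ge1-s$ shows that it is at least $1$.

(3) For a satisfiable formula, the sum of the $q$ parities is a vote of size at most $d^2\le n^\varepsilon$ that fits the data. For an unsatisfiable formula we use the VC bound: over a class of indicator functions of VC dimension $V$, the expected largest deviation of empirical from true means is $O(\sqrt{V/n})$ \citep[Section 8.3]{vershynin}. Apply it to the functions $h(x)\one[y=1]$ and $h(x)\one[y=-1]$, with $V=d+1$. Together with Theorem \ref{thm:gap} and Markov's inequality, it shows that with probability at least $8/9$ every halfspace satisfies
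\[
\frac1n\sum_iy_i(2h(x_i)-1)=O\big(\sqrt{d/n}\big).
\]
A vote of size $m$ that fits the data has a member for which the left side is at least $1/m$. Hence $m=\Omega(\sqrt{n/d})$, which exceeds $n^{1/2-\varepsilon}$. Checking the output of the algorithm therefore decides the formula.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:learn}]
Suppose such a learner exists. Increasing $k$ only weakens its guarantee, so assume that it uses at most $d^k$ examples. Run it, for its time bound, on the distribution of Theorem \ref{thm:gap}.

Suppose the formula is satisfiable. Fix an odd constant $j>228k$, draw $j$ of the $q$ parities independently and uniformly, and let $f$ be their majority. On each example in the support, $f$ errs with probability at most
\[
2^j(2/N)^{j/2}\le N^{-114k}\le d^{-3k}.
\]
So we can fix the parities so that $\Pr[f(x)\ne y]\le d^{-3k}$. The Fourier expansion of majority writes $f$ as a combination of at most $2^j$ parities with coefficients in $[-1,1]$. By Lemma \ref{lem:parity}, $f$ is a network of width at most $2^j(d+1)\le d^2$ and norm at most $3\cdot2^jd^2\le d^3$.

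With probability $1-o(1)$, all the examples given to the learner are labeled by $f$. Thus, with probability at least $2/3-o(1)$, its output satisfies $\norm g\le d^k$ and
\[
\E[yg(x)]\ge d^{-k}-2\sqrt2\,d^k\cdot d^{-3k}\ge d^{-k}/2 .
\]
If the formula is unsatisfiable, every network with $\norm g\le2d^k$ has $\E[yg(x)]\le2d^ke^{-N/2}=o(d^{-k})$.

To decide the formula, first compute $\norm g$ accurately enough to reject all outputs of norm above $2d^k$ and none of norm at most $d^k$. Then estimate $\E[yg(x)]$ from $\lceil d^{5k}\rceil$ fresh examples, and accept if the estimate exceeds $d^{-k}/4$. By Chebyshev's inequality the estimate has error $o(d^{-k})$ with probability $1-o(1)$. This contradicts Assumption \ref{as:np}.
\end{proof}

\section{Proof Deferred from Section \ref{sec:upper}}\label{app:B}
\begin{proof}[Proof of Theorem \ref{thm:upper}]
Since networks are $\norm f$-Lipschitz, examples with opposite labels are at distance at least $2\gamma$. Also $\gamma\le\sqrt2$, so $\omega=B/\gamma$ is at least $1$.

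\emph{The population kernel.} Let $p$ be a probability vector on the examples and let $c_i=p_iy_i$. For $(w,b)$ distributed as the frozen weights, define
\[
F(w)=\sum_ic_ie^{\mathrm i\omega\ip w{x_i}},\qquad G(w,b)=\sum_ic_i\sigma(\ip w{x_i}+b).
\]
In the following sum, pairs with equal labels contribute nonnegative terms, so
\[
\E|F|^2=\sum_{i,l}c_ic_l\,e^{-\omega^2\norm{x_i-x_l}^2/2}\ge\sum_ip_i^2-e^{-2B^2}\ge\frac3{4n}.
\]
Let $\mathcal E$ be the event that $\max_i|\ip w{x_i}|\le B$. It fails with probability at most $2ne^{-B^2/2}\le1/(4n)$. As $|F|\le1$, we get $\E[|F|^2\one_{\mathcal E}]\ge1/(2n)$.

Fix a smooth function $\zeta$ that equals $1$ on $[-1,1]$ and is supported in $(-2,2)$. Put $\psi(s)=\zeta(s/B)e^{\mathrm i\omega s}$. Then $|\psi''|\le C_0\omega^2$ for an absolute constant $C_0$, and Taylor's formula gives
\[
\psi(s)=\int_{-2B}^{2B}\psi''(-b)\,\sigma(s+b)\,db .
\]
On $\mathcal E$ we therefore have $F(w)=\int_{-2B}^{2B}\psi''(-b)G(w,b)\,db$, and so $|F(w)|^2\le(4BC_0\omega^2)^2\,\E_bG(w,b)^2$. Taking expectations,
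\begin{align}\label{eq:kernel}
\E\,G(w,b)^2\ge2\rho^2,\qquad\text{where }\rho=\frac{\gamma^2}{8C_0B^3\sqrt n}.
\end{align}

\emph{Finite width.} Each $\ip{z_i}{z_l}$ is an average of $m$ independent variables with second moment $O(B^4)$. Take $m=\lceil C_1n^2B^4/\rho^4\rceil$ for a large absolute constant $C_1$. By Chebyshev's inequality and a union bound, with probability at least $9/10$ all these inner products are within $\rho^2$ of their means. Since $\E\norm{\sum_ip_iz_i}^2=\E G^2$, \eqref{eq:kernel} then gives $\norm{\sum_ip_iz_i}\ge\rho$ for all probability vectors $p$ at once. Normalizing the shortest vector in the convex hull of the $z_i$ yields a unit vector $\bar u$ with $\ip{\bar u}{z_i}\ge\rho$ for all $i$. On the same event, $\max_i\norm{z_i}^2=O(B^2)$.

\emph{Gradient descent.} Let $s_t\le n$ be the number of terms in the sum in \eqref{eq:gd}, and let $S_t=s_0+\dots+s_{t-1}$. By the choice of $\eta$,
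\[
\norm{u_{t+1}}^2\le\norm{u_t}^2+2\eta s_t+\eta^2s_t^2\max_i\norm{z_i}^2\le\norm{u_t}^2+3\eta s_t .
\]
Hence $\norm{u_t}^2\le3\eta S_t$, while $\norm{u_t}\ge\ip{\bar u}{u_t}\ge\eta\rho S_t$. It follows that $\norm{u_t}\le3/\rho$ and $S_t\le3/(\eta\rho^2)$. So the iteration stops within $O(nB^2/\rho^2)$ steps, at a vector $u$ with $y_if_u(x_i)\ge1$ for all $i$.

By Markov's inequality, $\frac1m\sum_j\norm{(w_j,b_j)}^2\le10(d+4B^2)$ with probability at least $9/10$. Cauchy--Schwarz then gives
\[
\norm{f_u}\le\norm u\sqrt{10(d+4B^2)}=O\!\left(\frac{B^4\sqrt{nd}}{\gamma^2}\right).
\]
Since $\gamma(f_u)\ge1/\norm{f_u}$ and $B^4=16\ln^2(4n)$, the theorem follows.
\end{proof}

\end{document}
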